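\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\lp}{\underline{\pi}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
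\newcommand{\cR}{\mathcal{R}}

\title{\bf Mediation Analysis under Network Interference\\ Is No Harder than Estimating the Total Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much is known about estimating the size of a spillover effect in a single network. Little is known about estimating how much of it passes through a mediator, because cross-world weights multiply across neighbors. We show that the two problems have the same minimax rate when treatments are assigned independently. We split an exposure contrast into direct and indirect parts that are weighted sums of unit-level natural effects, with nonnegative weights for every monotone contrast. Any estimator of the total effect, rerun a bounded number of times on randomly relabeled treatments, then estimates both parts, and the loss in risk depends only on unit-level overlap. The result is nonasymptotic. It holds for every network, known or unknown, and for every interference model closed under recoding of individual treatments, including neighborhood, approximate neighborhood and low-order interference. No outcome regression or mediator mapping is used, and the mediator law may be known or estimated at the parametric rate. Two lower bounds delimit the result. Natural effects that switch all neighbors at once can be polynomially harder to estimate than the total effect, however the two assignments are coupled, and an existing version of them is not consistently estimable at superlogarithmic degree. When dependent designs are allowed, every decomposition can cost a factor of the neighborhood size in mean squared error.
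\end{abstract}

\section{Introduction}

A mediation analysis asks how much of the effect of a treatment is carried by a given intermediate variable. The natural direct and indirect effects of \citet{robins1992} and \citet{pearl2001} are the standard way to make this precise. In a network, the effect to be explained is often a spillover. In the experiment of \citet{cai2015}, farmers were more likely to buy insurance when more of their friends had attended an information session, and one would like to know whether this happened because of what the friends learned.

The size of a spillover can by now be estimated under weak assumptions. Following \citet{aronow2017}, estimators have been developed for unknown interference \citep{savje2021}, for interference that decays with distance \citep{leung2022}, for low-order interactions \citep{cortez2023} and for misspecified exposure mappings \citep{savje2024}. A minimax theory is taking shape \citep{kandiros2026}. These results need no fitted outcome model, and they allow an outcome to depend on a growing number of treatments.

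The theory for the mechanism of a spillover lags far behind. Most of it assumes many independent groups \citep{vanderweele2013,ogburn2014,ham2026} or linear structural equations \citep{kundu2024}. The closest work is that of \citet{wu2026}, who formulate a nonparametric mediation model for a single network and develop inference for the effects of a unit's own treatment. For spillovers they offer two kinds of estimand. Their natural effects involve the joint law of all treatments and mediators, and they note that implementation requires dimension-reduction restrictions. Their controlled and interventional effects avoid this by conditioning on a summary of the neighbors' mediators. As Section \ref{sec:estimands} shows, these can report a direct effect where none exists. This leaves open whether the mechanism of a spillover can be learned under assumptions as weak as those under which its size can be learned.

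We show that it can, and at the same rate. The apparent obstacle is overlap: to move the mediators of $k$ neighbors while holding their treatments fixed, one multiplies $k$ likelihood ratios, and the variance is exponential in $k$. We avoid reweighting altogether. Each unit receives an artificial treatment label, drawn at random given its real treatment and its mediator. The labels and the outcomes together form an exact Bernoulli experiment, with the same treatment probabilities and the same interference structure as the real one. The relabeling rule determines how strongly the label acts through each of the two channels. Differences between total effects in a bounded number of such experiments are therefore direct and indirect effects, and any method for total effects can estimate them.

Several ingredients have a history. Our unit-level scores are the usual mediator-ratio weights \citep{hong2010,tchetgen2012}, and an auxiliary copy of the treatment appears, in reweighted form, in \citet{lange2012}. Splitting a change by integrating along a path is the path method of cost sharing \citep{owen1972,friedman2004}. The requirements we place on an estimand follow \citet{miles2023} and \citet{leung2024}. One variance bound is the dual of an inequality of \citet{fei2025}. To our knowledge, the relabeling reduction, the resulting minimax equivalence and the lower bounds are new.

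There are three contributions. First, we show that a contrast has a decomposition into nonnegatively weighted natural effects exactly when the contrast itself preserves signs, and that the decomposition can be estimated with weights whose variance inflation does not depend on the degree (Theorems \ref{thm:id} and \ref{thm:weights}). Second, and mainly, we prove that the minimax risks of mediation analysis and of total effect estimation agree up to a constant, simultaneously for all networks and a broad family of interference models (Theorems \ref{thm:main} and \ref{thm:plugin}). This holds even for models in which the minimax rate of the total effect is unknown. Third, we show that the equivalence fails for natural effects defined by a single cross-world comparison, and that it fails for every definition if the design may be dependent (Theorems \ref{thm:onestep} and \ref{thm:design}).

Section \ref{sec:setup} sets out the model, the estimands and their identification. Section \ref{sec:estimation} constructs the estimators, Section \ref{sec:theory} gives the minimax theory, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:interference} treats mediators that are themselves subject to interference, and Appendix \ref{app:proofs} contains the proofs.

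\section{Problem Setup}\label{sec:setup}

\subsection{Notation and the Network Mediation Model}

There are $n$ units. Everything is conditional on the covariates and the network, which we suppress, so all functions and laws below may differ across units. We write $\mathcal N(i,r)$ for the set of units within distance $r$ of $i$. A function $g$ on $\{0,1\}^n$ is identified with its multilinear extension, and $\partial_j g(\bd)=g(1,\bd_{-j})-g(0,\bd_{-j})$ is also its partial derivative. For a random variable $V$, $\|V\|=(\E V^2)^{1/2}$.

We use the structural model of \citet{wu2026}, with bounded outcomes and mediators in any standard Borel space. Unit $j$ has a treatment $D_j\sim\mathrm{Bern}(\pi_j)$, and
\[
M_j(d)=g_j(d,\omega_j),\qquad Y_i(\bd,\bm)=f_i(\bd,\bm,\be)\in[-1,1].
\]
We observe $\bD$, $M_j=M_j(D_j)$ and $Y_i=Y_i(\bD,\bM)$. Let $Q_{jd}$ be the law of $M_j(d)$, and let $v_j=\pi_j(1-\pi_j)$.

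\begin{assumption}[Independence]\label{ass:ind}
The $3n$ variables $D_j,\omega_j,\varepsilon_j$ are mutually independent.
\end{assumption}

This combines the error independence assumption of \citet{wu2026} with their primitive conditions for identifying natural effects. Taking $\be$ to be constant gives the design-based setting, so dependent outcome errors can be handled by conditioning on them.

\begin{assumption}[Unit-level overlap]\label{ass:overlap}
There are $\lp>0$ and $\Gamma\geqslant1$ such that $\lp\leqslant\pi_j\leqslant1-\lp$ and the ratio $r_j=dQ_{j0}/dQ_{j1}$ exists and satisfies $\Gamma^{-1}\leqslant r_j\leqslant\Gamma$ for all $j$.
\end{assumption}

No overlap is assumed for the mediator vector of a neighborhood. We put $\beta_j=\int(r_j-1)^2\,dQ_{j1}\leqslant\Gamma-1$.

To compare mediation with total effect estimation, we need a way to impose the same restriction on interference in both problems.

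\begin{definition}\label{def:model}
An \emph{interference model} is a nonempty set $\cY$ of maps $y:\{0,1\}^n\to[-1,1]^n$ that is closed under recoding: if $y\in\cY$ and $\chi_1,\ldots,\chi_n$ map $\{0,1\}$ to $\{0,1\}$, then $\bz\mapsto y(\chi_1(z_1),\ldots,\chi_n(z_n))$ is in $\cY$.

Call $(d_j,m_j,\varepsilon_j)$ the state of unit $j$. The associated \emph{mediation model} $\cF(\cY)$ consists of all measurable $f=(f_i)$ such that, for every choice $s=(s_j^0,s_j^1)_{j\leqslant n}$ of two states per unit, the map $f^s(\bz)=f(s_1^{z_1},\ldots,s_n^{z_n})$ is in $\cY$.
\end{definition}

Each of the following restrictions defines an interference model, as do their intersections and unions:
\begin{itemize}
\item $y_i$ depends only on $\mathcal N(i,1)$ (neighborhood interference);
\item changes outside $\mathcal N(i,r)$ move $y_i$ by at most $\gamma_n(r)$ (approximate neighborhood interference);
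\item $y_i$ is a sum of terms that each involve at most $q$ units (low-order interference);
\item $y_i$ depends on at most $k$ units, whose identities are unknown.
\end{itemize}
In each case $\cF(\cY)$ contains every $f$ that obeys the same restriction with states in place of treatments. Anonymous interference and monotone interference are not closed under recoding and are not covered.

\subsection{Causal Estimands}\label{sec:estimands}

\textit{Total effects.}\quad Fix a nonempty set $\mathcal J$ of units and write $\ave_i$ for the average over $i\in\mathcal J$. A \emph{contrast} is a family of functions $h_i$ on $\{0,1\}^n$ with $\E h_i(\bD)=0$. Its total effect and its size are
\[
TE=\ave_i\E[h_i(\bD)Y_i],\qquad H=\{\ave_i\E h_i(\bD)^2\}^{1/2}.
\]
For an exposure mapping $T_i=T_i(\bD)$, the choice
\begin{equation}\label{eq:exposure}
h_i=\frac{\1\{T_i=t_1\}}{\P(T_i=t_1)}-\frac{\1\{T_i=t_0\}}{\P(T_i=t_0)}
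\end{equation}
gives $TE=\ave_i\{\E(Y_i\mid T_i=t_1)-\E(Y_i\mid T_i=t_0)\}$. The mapping need not be correctly specified.

A contrast is \emph{ordered} if $\E[h_i(\bD)g(\bD)]\geqslant0$ for every $i$ and every nondecreasing $g$. This says that the total effect cannot be negative when every treatment helps every unit. \citet{leung2024} shows that contrasts between numbers of treated neighbors are ordered.

A contrast is \emph{monotone} if each $h_i$ is nondecreasing. Monotone contrasts are ordered, by Harris' inequality. They include (\ref{eq:exposure}) for every nondecreasing binary mapping, such as the majority mapping of \citet{wu2026}. They also include comparisons of at least $t_1$ with at most $t_0$ treated neighbors, the effect of treating everyone rather than no one, and the average effects of \citet{hu2022}. To condition on $D_i=d$ as well, multiply $Y_i$ by $\1\{D_i=d\}/\P(D_i=d)$ and rescale.

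\textit{Natural decompositions.}\quad Let $Y_i^j(d,d^*)=Y_i(d,\bD_{-j},M_j(d^*),\bM_{-j})$. The natural effects of the treatment of $j$ on the outcome of $i$, with all other units left as they are, are
\[
NDE_{ij}=Y_i^j(1,0)-Y_i^j(0,0),\qquad NIE_{ij}=Y_i^j(1,1)-Y_i^j(1,0).
\]

\begin{definition}
A \emph{natural decomposition} of a contrast is a pair
\[
DE=\ave_i\sum_j\E[\phi^D_{ij}NDE_{ij}],\qquad IE=\ave_i\sum_j\E[\phi^I_{ij}NIE_{ij}]
\]
such that $DE+IE=TE$ for every $f$. The weights $\phi^D_{ij},\phi^I_{ij}$ are bounded functions of $(\bD_{-j},\bM_{-j})$ that do not depend on $f$. The decomposition is \emph{proper} if the weights are nonnegative.
\end{definition}

Every natural decomposition has $DE=0$ when $f$ does not depend on $\bd$, and $IE=0$ when $f$ does not depend on $\bm$. If $f$ is a sum of two such functions, all natural decompositions therefore coincide. They differ only in how they allocate treatment--mediator interactions. In a proper decomposition, each part also has the sign of its unit-level effects whenever these share a sign.

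Effects defined by a mediator mapping lack the first property. Let a unit have three neighbors whose treatments are fair coins and whose mediators are noisy copies of their treatments, and let $Y=M_1M_2M_3$. Let $T$ and $S$ be the majorities of the treatments and of the mediators. Since $\P(T=1\mid\bM)$ is strictly increasing in $M_1+M_2+M_3$, we have $\E(Y\mid T=1,S=1)>\E(Y\mid T=0,S=1)$. The spillover controlled direct effect at $S=1$ and the spillover interventional direct effect of \citet{wu2026} are then positive, although the spillover is entirely mediated.

\textit{Stepwise effects.}\quad Define the unit-level scores
\[
u_j^D=\frac{D_j}{\pi_j}r_j(M_j)-\frac{1-D_j}{1-\pi_j},\qquad
u_j^I=\frac{D_j}{\pi_j}\{1-r_j(M_j)\},\qquad
u_j=u_j^D+u_j^I=\frac{D_j-\pi_j}{v_j}.
\]
All three have mean zero. For real $a,b$, let $\bp(a,b)$ have coordinates
\begin{equation}\label{eq:p}
p_j(a,b)=\pi_j+v_j(a\,u_j^D+b\,u_j^I).
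\end{equation}
Then $\bp(0,0)=\bpi$ and $\bp(1,1)=\bD$. Increasing $a$ opens the direct channel, and increasing $b$ opens the mediated one.

For an integer $L\geqslant1$, let $\mathcal P_L$ be the staircase through $(0,0)$, $(0,1/L)$, $(1/L,1/L)$, $(1/L,2/L),\ldots,(1,1)$. Let $\mathcal P_\infty$ be the diagonal from $(0,0)$ to $(1,1)$. The \emph{stepwise effects} $DE_L$ and $IE_L$ are defined by the weights
\begin{equation}\label{eq:weights}
\phi^D_{ij}=v_j\int_{\mathcal P_L}\partial_jh_i(\bp(a,b))\,da,\qquad
\phi^I_{ij}=v_j\int_{\mathcal P_L}\partial_jh_i(\bp(a,b))\,db.
\end{equation}
A point $(a,b)$ is \emph{admissible} if $\bp(a,b)\in[0,1]^n$ almost surely, and $L$ is admissible if every point of $\mathcal P_L$ is. Put
\[
c=\lp/(2\Gamma),\qquad L_0=\lceil1/c\rceil .
\]
By Lemma \ref{lem:range} in Appendix \ref{app:proofs}, every $L$ with $L_0\leqslant L\leqslant\infty$ is admissible. The number of steps needed does not depend on the network.

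If $h_i$ is affine, the weights do not depend on $L$. In particular, take $h_i=u_i$ and multiply $Y_i$ by $\1\{T_i=t\}/\P(T_i=t)$, where $T_i$ is a function of $\bD_{-i}$. The stepwise effects are then exactly the own natural effects $ONDE(t)$ and $ONIE(t)$ of \citet{wu2026}.

\subsection{Identification of the Causal Estimands}

Define the following polynomial in $(a,b)$, which is a functional of the observed law:
\[
F(a,b)=\ave_i\E[h_i(\bp(a,b))Y_i].
\]

\begin{theorem}\label{thm:id}
Under Assumptions \ref{ass:ind} and \ref{ass:overlap}, for every contrast and every $L\leqslant\infty$, the stepwise effects form a natural decomposition, and
\[
DE_L=\int_{\mathcal P_L}\frac{\partial F}{\partial a}\,da,\qquad IE_L=\int_{\mathcal P_L}\frac{\partial F}{\partial b}\,db .
\]
The weights satisfy $\E\phi^D_{ij}=\E\phi^I_{ij}=\E[h_i(\bD)D_j]$. If the contrast is monotone and $L$ is admissible, the decomposition is proper.
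\end{theorem}

For (\ref{eq:exposure}), the mean weight of unit $j$ is $\P(D_j=1\mid T_i=t_1)-\P(D_j=1\mid T_i=t_0)$. Each unit thus counts in proportion to how much the contrast changes its treatment.

The next theorem covers all ordered contrasts and explains the special role of $L=\infty$. Let $\kappa=\max_j(1-\pi_j)\beta_j$.

\begin{theorem}\label{thm:weights}
Under Assumptions \ref{ass:ind} and \ref{ass:overlap}, a contrast has a proper natural decomposition if and only if it is ordered. In that case the following hold.

(i) Among nonnegative weights $\phi_{ij}(\bD_{-j})$ with $\sum_j\phi_{ij}u_j=h_i$, there is a unique minimizer of $\sum_j\E\phi_{ij}^2/v_j$, and it satisfies
\begin{equation}\label{eq:energy}
\sum_j\E\phi_{ij}^2/v_j\leqslant\E h_i^2 .
\end{equation}
It involves only the units on which $h_i$ depends. For a monotone contrast it equals (\ref{eq:weights}) with $L=\infty$.

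(ii) Taking $\phi^D_{ij}=\phi^I_{ij}=\phi_{ij}$ gives a proper natural decomposition. With $W_i=\sum_j\phi_{ij}u_j^I$,
\[
IE=\ave_i\E[W_iY_i]\qquad\text{and}\qquad\E W_i^2\leqslant\kappa\,\E h_i^2 .
\]
\end{theorem}

The constant $\kappa$ is attained by $h_i=u_j$ for a maximizing $j$. The variance inflation caused by mediation is therefore never larger with many neighbors than with one. For $\pi_j=1/2$, inequality (\ref{eq:energy}) is a dual form of the directed Poincar\'e inequality of \citet{fei2025}. We give a short proof for general $\pi_j$.

For the contrast (\ref{eq:exposure}), this decomposition has an operational meaning. The numbers $\phi_{ij}(\bd_{-j})\P(\bD_{-j}=\bd_{-j})$ form a flow along the upward edges of the cube, from the law of $\bD$ given $T_i=t_0$ to its law given $T_i=t_1$. An acyclic flow is a mixture of paths. Hence there is a random roll-out that starts at exposure $t_0$, treats one more unit at a time, and ends at exposure $t_1$. The effect $IE$ is the expected sum of the natural indirect effects of its steps, averaged over $i$.

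\section{Estimation}\label{sec:estimation}

\subsection{Relabeling Estimators}

In the problem without mediators, one observes $\bZ\sim\bigotimes_j\mathrm{Bern}(\pi_j)$ and $y(\bZ)$ for an unknown $y\in\cY$, and estimates $\tau(y)=\ave_i\E[h_i(\bZ)y_i(\bZ)]$. Let $\widehat\tau$ be any estimator for that problem. It may be biased, nonlinear or randomized, and we only need to be able to run it.

Draw independent uniform variables $U_1,\ldots,U_n$. For admissible $(a,b)$, define the artificial treatments and the corresponding estimate by
\[
Z_j(a,b)=\1\{U_j\leqslant p_j(a,b)\},\qquad \widehat F(a,b)=\widehat\tau(\bZ(a,b),\bY).
\]
The outcomes are left untouched. Since $F(0,0)=0$, we set $\widehat F(0,0)=0$.

\textit{Finitely many steps.}\quad For admissible $L<\infty$, let
\[
\widehat{IE}_L=\sum_{l=1}^L\Big\{\widehat F\Big(\frac{l-1}L,\frac lL\Big)-\widehat F\Big(\frac{l-1}L,\frac{l-1}L\Big)\Big\},\qquad
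\widehat{DE}_L=\widehat\tau(\bD,\bY)-\widehat{IE}_L .
\]
If $r_j\leqslant1/(1-\pi_j)$ for all $j$, then $(0,1)$ is admissible, and so is $L=1$ by convexity. This holds, for example, with fair coins and a binary mediator whose probabilities lie in $[1/3,2/3]$. The procedure is then very simple. Give each untreated unit a fresh $\mathrm{Bern}(\pi_j)$ label, relabel each treated unit as untreated with probability $(1-\pi_j)r_j(M_j)$, and rerun the spillover analysis. Its output estimates the indirect effect.

\textit{The diagonal.}\quad For $L=\infty$ we differentiate numerically. Bernstein's inequality gives $|P'(0)|\leqslant K\max_{[-1,1]}|P|$ for polynomials of degree at most $K$. By the Hahn--Banach and Carath\'eodory theorems, there are therefore finitely many $x_l\in[-1,1]$ and real $w_l$ such that
\begin{equation}\label{eq:diff}
P'(0)=\sum_lw_lP(x_l)\quad\text{for all such }P,\qquad \sum_l|w_l|\leqslant K .
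\end{equation}
This device is familiar from bounds on the Rademacher projection \citep{pisier1989}. Given an upper bound $R>0$ on the risk of $\widehat\tau$, take $K=\lceil\log(2+H/R)\rceil$ and
\[
\widehat{IE}_\infty=\int_0^{1-16^{-K}}\frac{1}{c(1-a)}\sum_lw_l\,\widehat F\big(a,a+c(1-a)x_l\big)\,da .
\]
Again $\widehat{DE}_\infty=\widehat\tau(\bD,\bY)-\widehat{IE}_\infty$. For each $l$, every label changes at most once as $a$ varies, so at most $n+1$ runs of $\widehat\tau$ are needed for each $x_l$. A randomized $\widehat\tau$ uses the same seed in all runs.

\subsection{Augmented Inverse Probability Weighted Estimators}\label{sec:aipw}

For any ordered contrast, Theorem \ref{thm:weights} gives the unbiased estimator $\ave_iW_iY_i$. It can be augmented using nuisance functions of one unit's mediator at a time. Define the pseudo-outcome $\widetilde Y_j=\sum_{i\in\mathcal J}\phi_{ij}Y_i$ and $\eta_j(m)=\E(\widetilde Y_j\mid D_j=1,M_j=m)$. Then $IE=|\mathcal J|^{-1}\sum_j\int(1-r_j)\eta_j\,dQ_{j1}$, which has the form of an own indirect effect.

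Let $\widehat r_j$ and $\widehat\eta_j$ be fixed working models, and let $\widehat u_j^D,\widehat u_j^I$ be the scores computed from $\widehat r_j$. Consider the estimator
\[
|\mathcal J|^{-1}\sum_j\{\widehat u_j^I\widetilde Y_j+\widehat u_j^D\widehat\eta_j(M_j)\}.
\]
The two terms have means $\int(1-\widehat r_j)\eta_j\,dQ_{j1}$ and $\int(\widehat r_j-r_j)\widehat\eta_j\,dQ_{j1}$. The bias is therefore
\[
|\mathcal J|^{-1}\sum_j\int(\widehat r_j-r_j)(\widehat\eta_j-\eta_j)\,dQ_{j1}.
\]
Double robustness for spillover mediation thus requires no model for the joint law of a mediator vector.

\section{Minimax Theory}\label{sec:theory}

\textit{Equivalence with total effect estimation.}\quad The risk of $\widehat\tau$ is $\sup_{y\in\cY}\|\widehat\tau(\bZ,y(\bZ))-\tau(y)\|$. Let $\cR_{\rm tot}$ be its infimum over all estimators. For known $\pi_j$ and $Q_{jd}$, define
\[
\cR_L=\inf\ \sup\ \max\big\{\|\widehat{DE}-DE_L\|,\ \|\widehat{IE}-IE_L\|\big\}.
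\]
The infimum is over all estimators based on $(\bD,\bM,\bY)$. The supremum is over $f\in\cF(\cY)$ and the laws of the $\varepsilon_j$. Let $C_0=1+\lp^{-1/2}$, and let $C$ denote constants that depend only on $\lp$ and $\Gamma$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:ind} and \ref{ass:overlap} hold. Fix any $n$, any contrast and any interference model $\cY$, and let $\widehat\tau$ have risk at most $R>0$. For every $f\in\cF(\cY)$:

(i) if $L<\infty$ is admissible, $\widehat{DE}_L$ and $\widehat{IE}_L$ have root mean squared error at most $2LC_0R$;

(ii) $\widehat{DE}_\infty$ and $\widehat{IE}_\infty$ have root mean squared error at most $CR\log^2(2+H/R)$.

\noindent Conversely, $\cR_L\geqslant\cR_{\rm tot}$ for every $L$. In particular,
\[
\cR_{\rm tot}\ \leqslant\ \cR_{L_0}\ \leqslant\ 2\lceil2\Gamma/\lp\rceil\,(1+\lp^{-1/2})\,\cR_{\rm tot}.
\]
\end{theorem}

The constant does not depend on the sample size, the degrees, the exposure mapping or the range of interference. Every risk bound for total effects over a model in Definition \ref{def:model} is thus a risk bound for mediation analysis, and every rate-optimal estimator yields a rate-optimal one. Relabeling is done unit by unit, so the interference graph need not be known unless $\widehat\tau$ uses it. If $H$ is bounded and $R$ is a power of $n$, the loss in (ii) is $O(\log^2n)$.

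For a simple instance, take neighborhood interference with maximum degree $\Delta$, and let $h_i$ depend only on $\mathcal N(i,1)$. Each term of the Horvitz--Thompson estimator is independent of all but $1+\Delta^2$ terms, so $\cR_{\rm tot}\leqslant H\{(1+\Delta^2)/|\mathcal J|\}^{1/2}$. For bounded $H$ and $|\mathcal J|\asymp n$, the direct and indirect spillovers are then consistently estimable whenever $\Delta=o(\sqrt n)$.

The proof has two steps. The pair $(\bZ(a,b),\bY)$ is exactly a Bernoulli experiment whose potential outcomes are a random element of $\cY$, driven by independent unit-level errors. The estimator therefore tracks the total effect of that random element, whose mean is $F(a,b)$. It remains to bound the fluctuation of this random target, and we have assumed nothing that would do so directly. The second step shows that the existence of an accurate estimator itself forces the target to concentrate.

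The first step also transfers inference. A confidence interval that is valid for the mean total effect in such experiments applies to each run, and the runs can be combined by Bonferroni's inequality. When $L=1$, the indirect effect needs only one run. In any case $\widehat{IE}_L\pm2LC_0R/\sqrt\alpha$ has coverage at least $1-\alpha$.

\textit{Estimated nuisance functions.}\quad Suppose that the relabeling uses estimates $\widehat\pi_j\in[\lp,1-\lp]$ and $\widehat r_j\in[\Gamma^{-1},\Gamma]$. They may be computed from the same data by any method, without using the $U_j$ or the seed of $\widehat\tau$. Put
\[
\Xi=\sum_j\big[(\widehat\pi_j-\pi_j)^2+\{\widehat r_j(M_j)-r_j(M_j)\}^2\big].
\]

\begin{theorem}\label{thm:plugin}
In the setting of Theorem \ref{thm:main}, let $L_0\leqslant L\leqslant\infty$, and let $B$ be the bound in part (i) or (ii). The estimators based on $\widehat\pi_j,\widehat r_j$ satisfy
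\[
\E\big[|\widehat{IE}_L-IE_L|\,\1\{\Xi\leqslant x\}\big]\leqslant e^{Cx}B\qquad\text{for every }x\geqslant0,
\]
and likewise for $\widehat{DE}_L$. Hence both errors are $O_p(B)$ whenever $\Xi=O_p(1)$.
\end{theorem}

The condition holds if $\pi_j$ and $r_j$ are uniformly Lipschitz in a parameter that is estimated at rate $n^{-1/2}$. Neither sample splitting nor stability of $\widehat\tau$ is required. Some restriction on the mediator law cannot be avoided, since arbitrary unknown variation of $Q_{jd}$ across units acts as an unmeasured mediator--outcome confounder.

\textit{A single cross-world comparison is not enough.}\quad One might prefer to switch all neighbors at once. To see what this costs, consider $N$ disjoint stars with an odd number $k$ of leaves, and let $\mathcal J$ be the set of centers. The outcome of a center is an unknown function of its own error and of the treatments and mediators of its leaves. Leaf outcomes are zero. Treatments are fair coins, and mediators are binary with $\P(M_j(d)=d)=(1+\rho)/2$ for a known $\rho\in(0,1)$.

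Let $T_i$ be the majority of the leaf treatments, and use (\ref{eq:exposure}) with $t_1=1$ and $t_0=0$. Then $|h_i|=2$ and the stars are independent. By Theorems \ref{thm:weights} and \ref{thm:main}, the effects $TE$, $IE_{L_0}$ and $IE_\infty$ can all be estimated with error $O(N^{-1/2})$, uniformly in $k$.

Let $\bD^t$ have the law of $\bD$ given $T_i=t$. Any coupling of $\bD^1$ and $\bD^0$ that is independent of the errors defines a conventional natural indirect effect,
\begin{equation}\label{eq:onestep}
\ave_i\E\big[Y_i(\bD^1,\bM(\bD^1))-Y_i(\bD^1,\bM(\bD^0))\big].
\end{equation}
The effect $SNIE(d,1,1,0)$ of \citet{wu2026} is a variant. It replaces $\bM(\bD^1)$ by $\bM(\widetilde\bD^1)$, where $\widetilde\bD^1$ has the law of $\bD^1$ and all three assignments are independent.

\begin{theorem}\label{thm:onestep}
In the star model, fix $\rho$ and let $N\to\infty$ with $k/\log N\to\infty$.

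(i) The minimax root mean squared error for $SNIE(d,1,1,0)$ is bounded away from zero.

(ii) For every choice of couplings, the minimax root mean squared error for (\ref{eq:onestep}) is at least $N^{-(1-\rho^2)-o(1)}$.
\end{theorem}

If $\rho^2>1/2$, no coupling attains the rate of the total effect, and the exponent tends to zero as $\rho\to1$. Theorem \ref{thm:main} therefore cannot hold for any estimand of the form (\ref{eq:onestep}).

\textit{Dependent designs.}\quad Keep the star model, but let the experimenter choose any law for $\bD$ that is independent of the errors. Consider the effect of treating all leaves rather than none. Randomizing whole stars estimates it with error at most $2N^{-1/2}$. Let $IE_\infty$ be the diagonal effect for this contrast, defined with $\pi_j=1/2$.

\begin{theorem}\label{thm:design}
Let $IE$ be any functional that equals zero when $f$ does not depend on $\bm$ and equals the total effect when $f$ does not depend on $\bd$. For every design and every estimator, the worst-case root mean squared error for $IE$ in the star model is at least $(\rho/3)\min\{1,\sqrt{k/N}\}$. For $IE_\infty$, there are a design and an estimator with error at most $4\rho(1-\rho^2)^{-1/2}\sqrt{k/N}$.
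\end{theorem}

For $k\leqslant N$, the best rate over all designs, estimators and definitions is thus $\sqrt{k/N}$. The independence of treatments in Theorem \ref{thm:main} cannot be dropped.

\section{Conclusion}\label{sec:conclusion}

With independently assigned treatments, interference adds nothing to the relative cost of mediation analysis. A spillover can be split into stepwise natural effects, and these can be estimated at the minimax rate of the total effect by rerunning an existing estimator on relabeled treatments. The large-degree difficulty of conventional natural effects comes from switching all neighbors at once.

Three questions remain open. The equivalence is proved for a mediator law that is known or estimated with parametric accuracy, and for nonparametric laws we have given only the bias identity of Section \ref{sec:aipw}. For ordered contrasts that are not monotone, Theorem \ref{thm:main} concerns a decomposition whose weights may be negative, while the proper one has only the guarantee of Theorem \ref{thm:weights}. Finally, we do not know the exact order of the loss in Theorem \ref{thm:main}(ii).

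\begin{appendices}

\section{Mediators Subject to Interference}\label{app:interference}

Let the mediator vector now be an arbitrary random function $\bM'(\bd)$ of the whole assignment, with law $Q_{\bd}$. Assume that $\bD$, $\bM'(\cdot)$ and $\be$ are independent, that treatments are independent across units, and that the laws $Q_{\bd}$ are mutually absolutely continuous. Write $\bD^{j,t}$ for $\bD$ with coordinate $j$ set to $t$. Define $NDE_{ij}$ and $NIE_{ij}$ as before from $Y_i^j(d,d^*)=Y_i(\bD^{j,d},\bM'(\bD^{j,d^*}))$, and put
\[
r_j'=\frac{dQ_{\bD^{j,0}}}{dQ_{\bD^{j,1}}}(\bM').
\]
Let $\Lambda$ be the maximum over $\bd$ of the largest eigenvalue of the covariance matrix of $(r_j')_{j:d_j=1}$ given $\bD=\bd$.

\begin{theorem}\label{thm:contagion}
(i) For an ordered contrast, the weights of Theorem \ref{thm:weights} still give $DE+IE=TE$. Moreover $IE=\ave_i\E[W_i'Y_i]$, where $W_i'=\sum_j\phi_{ij}D_j(1-r_j')/\pi_j$, and $\E W_i'^2\leqslant\Lambda\,\E h_i^2$.

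(ii) Suppose that $\bM'(\bd)=G(\bM(\bd),\boldsymbol\zeta)$, where $\bM$ satisfies Assumptions \ref{ass:ind} and \ref{ass:overlap}, the $\zeta_j$ are further independent errors, and $G$ is arbitrary. Then $\Lambda\leqslant\max_j\beta_j$. Suppose also that $f(\bd,G(\bm,\boldsymbol\zeta),\be)$, with unit-level errors $(\varepsilon_j,\zeta_j)$, lies in $\cF(\cY)$. Then the bounds in Theorem \ref{thm:main}(i) and (ii) are attainable, provided that $\bM$ is recorded or that its law given $(\bD,\bM')$ is known.
\end{theorem}

In part (ii), $M_j$ might be what unit $j$ learns at a session and $G$ the process by which knowledge then spreads. The bound on $\Lambda$ holds however contagious that process is.

\section{Proofs}\label{app:proofs}

\subsection{Admissible Points and Proof of Theorem \ref{thm:id}}

Let $\mathcal U=\{(a,b):0\leqslant a\leqslant1,\ -c(1-a)\leqslant b-a\leqslant\min(c,1-a)\}$. This set contains $\mathcal P_L$ for $L_0\leqslant L\leqslant\infty$, as well as every point used by $\widehat{IE}_\infty$.

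\begin{lemma}\label{lem:range}
If $(a,b)\in\mathcal U$, then $p_j\in[0,1]$ and $p_j(1-p_j)\geqslant c^2(1-a)$. This uses only the ranges of $\pi_j$ and $r_j$.
\end{lemma}

\begin{proof}
With $t=b-a$ and $r=r_j(M_j)$, equation (\ref{eq:p}) reads
\begin{equation}\label{eq:p2}
p_j=D_j+(1-a)(\pi_j-D_j)+t(1-\pi_j)D_j(1-r).
\end{equation}
If $D_j=0$, then $p_j=\pi_j(1-a)\geqslant c(1-a)$ and $1-p_j\geqslant c$.

Let $D_j=1$. Since $|t(1-r)|\leqslant c\Gamma=\lp/2$, we have $p_j\geqslant\lp/2\geqslant c$. Also $1-p_j=(1-\pi_j)\{1-a-t(1-r)\}$. For $t\geqslant0$ we have $t(1-r)\leqslant(1-a)(1-1/\Gamma)$, and for $t<0$ we have $t(1-r)\leqslant c\Gamma(1-a)\leqslant(1-a)/2$. In both cases $1-p_j\geqslant c(1-a)$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:id}.}\quad The $\sigma$-field $\mathcal G_j=\sigma(\bD_{-j},\bM_{-j},\be)$ is independent of $(D_j,\omega_j)$. Writing $\psi(d,m)=Y_i(d,\bD_{-j},m,\bM_{-j})$, we obtain
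\begin{equation}\label{eq:unit}
\begin{aligned}
\E[u_j^IY_i\mid\mathcal G_j]&=\int\psi(1,\cdot)\,dQ_{j1}-\int\psi(1,\cdot)\,dQ_{j0}=\E[NIE_{ij}\mid\mathcal G_j],\\
\E[u_j^DY_i\mid\mathcal G_j]&=\int\psi(1,\cdot)\,dQ_{j0}-\int\psi(0,\cdot)\,dQ_{j0}=\E[NDE_{ij}\mid\mathcal G_j].
\end{aligned}
\end{equation}
By multilinearity, $\partial_jh_i(\bp(a,b))$ does not involve $p_j$, so it is a bounded function of $(\bD_{-j},\bM_{-j})$. The chain rule and (\ref{eq:unit}) give
\[
\frac{\partial F}{\partial b}=\ave_i\sum_j\E[v_j\partial_jh_i(\bp)\,u_j^IY_i]=\ave_i\sum_j\E[v_j\partial_jh_i(\bp)\,NIE_{ij}].
\]
The same holds for $\partial F/\partial a$ with $NDE_{ij}$. Integrating along $\mathcal P_L$ proves the two formulas. Their sum is $F(1,1)-F(0,0)=TE$, because $h_i(\bpi)=\E h_i(\bD)=0$.

The $p_j$ are independent with means $\pi_j$, so
\[
v_j\E\,\partial_jh_i(\bp)=v_j\partial_jh_i(\bpi)=\E[(D_j-\pi_j)h_i(\bD)]=\E[D_jh_i(\bD)].
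\]
Both $da$ and $db$ have total mass one on $\mathcal P_L$, which gives the mean weights. Finally, if $h_i$ is nondecreasing, then $\partial_jh_i\geqslant0$ on $[0,1]^n$. Since $a$ and $b$ are nondecreasing along $\mathcal P_L$, the weights are nonnegative for admissible $L$. \qed

\subsection{Proof of Theorem \ref{thm:weights}}

Suppose that a proper decomposition exists. Let $f_i$ be a positive multiple of a nondecreasing $g(\bd)$ for one $i$, and let the other outcomes be zero. Then $TE=DE\geqslant0$, so the contrast is ordered.

Now let the contrast be ordered, and drop the index $i$. If $\phi_j$ is a function of $\bD_{-j}$, then for every function $g$ of $\bD$,
\begin{equation}\label{eq:parts}
\E[\phi_ju_jg]=\E[\phi_j\partial_jg].
\end{equation}

\textbf{Step 1: Existence.} The cone $\{\sum_j\phi_ju_j:\phi_j\geqslant0\}$ is finitely generated and hence closed. By (\ref{eq:parts}), its dual cone is the set of nondecreasing functions. An ordered $h$ therefore belongs to it, by Farkas' lemma.

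The objective $\frac12\sum_j\E\phi_j^2/v_j$ is strictly convex and coercive, so it has a unique minimizer. The constraints are affine, so there is a Lagrange multiplier $g$ for the constraint $\sum_j\phi_ju_j=h$. By (\ref{eq:parts}), the minimizer also minimizes $\sum_j\E[\phi_j^2/(2v_j)-\phi_j\partial_jg]$ over all $\phi_j\geqslant0$. That is,
\begin{equation}\label{eq:kkt}
\phi_j=v_j(\partial_jg)_+ .
\end{equation}

Conversely, a feasible $\phi$ of the form (\ref{eq:kkt}) is the minimizer. Indeed, for any feasible $\phi'$,
\[
\sum_j\E[\phi_j\phi_j']/v_j\geqslant\sum_j\E[\phi_j'\partial_jg]=\E[hg]=\sum_j\E\phi_j^2/v_j,
\]
and the Cauchy--Schwarz inequality applies. Solving the problem on the coordinates on which $h$ depends therefore solves the full problem.

For monotone $h$, take $g=\int_0^1h(\bpi+a(\bD-\bpi))\,da/a$, whose integrand is a polynomial since $h(\bpi)=0$. Then $v_j\partial_jg$ is the nonnegative weight (\ref{eq:weights}) for $L=\infty$. These weights are feasible, because $\sum_jv_j(\partial_jg)u_j=\int_0^1\frac{d}{da}h(\bpi+a(\bD-\bpi))\,da=h$. Hence they are the minimizer.

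\textbf{Step 2: The energy bound.} Let $j\neq l$ and condition on all treatments other than $D_j$ and $D_l$. Then $\phi_ju_l$ depends only on $D_l$, and $\phi_lu_j$ only on $D_j$. Hence
\[
\E[\phi_ju_j\,\phi_lu_l]=\E[\partial_l\phi_j\,\partial_j\phi_l].
\]
The map $x\mapsto x_+$ is nondecreasing. By (\ref{eq:kkt}), each of $\partial_l\phi_j$ and $\partial_j\phi_l$ is thus zero or has the sign of $\partial_j\partial_lg$. All cross terms in $\E h^2=\E(\sum_j\phi_ju_j)^2$ are therefore nonnegative. The diagonal terms are $\E\phi_j^2/v_j$, which proves (\ref{eq:energy}).

\textbf{Step 3: The decomposition.} By (\ref{eq:unit}), $IE=\ave_i\E[W_iY_i]$ and $DE+IE=\ave_i\E[\sum_j\phi_{ij}u_jY_i]=TE$. Given $\bD$, the $u_j^I$ are independent with mean zero and variance $D_j\beta_j/\pi_j^2$. Therefore
\[
\E W^2=\sum_j\frac{\beta_j}{\pi_j}\E\phi_j^2\leqslant\kappa\sum_j\frac{\E\phi_j^2}{v_j}\leqslant\kappa\,\E h^2 .
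\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}[Exact simulation]\label{lem:sim}
Let $(a,b)$ be admissible. There are $2n$ independent random states $s=(s_j^0,s_j^1)_j$ and a vector $\bZ\sim\bigotimes_j\mathrm{Bern}(\pi_j)$ independent of $s$ such that $(\bZ(a,b),\bY)$ has the law of $(\bZ,f^s(\bZ))$. Moreover $\E\tau(f^s)=F(a,b)$.
\end{lemma}

\begin{proof}
Let $V_j=(D_j,M_j,\varepsilon_j)$. The pairs $(Z_j(a,b),V_j)$ are independent across $j$, and $\P(Z_j(a,b)=1)=\E p_j=\pi_j$. Draw $s_j^z$ from the law of $V_j$ given $Z_j(a,b)=z$, independently for all $(j,z)$ and independently of $\bZ$. Then $(Z_j,s_j^{Z_j})_j$ has the law of $(Z_j(a,b),V_j)_j$. The first claim follows because $\bY=f(V_1,\ldots,V_n)$.

Consequently $\E\tau(f^s)=\ave_i\E[h_i(\bZ(a,b))Y_i]$. Given $V_1,\ldots,V_n$, the labels are independent with means $p_j(a,b)$, so this equals $F(a,b)$ by multilinearity.
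\end{proof}

The next lemma uses the orthogonal decomposition of \citet{efron1981}, in the manner of the revealment bounds of \citet{schramm2010}.

\begin{lemma}[An estimable target concentrates]\label{lem:conc}
If $f\in\cF(\cY)$ and $(a,b)$ is admissible, then $\Var\,\tau(f^s)\leqslant R^2/\lp$. Consequently $\|\widehat F(a,b)-F(a,b)\|\leqslant C_0R$.
\end{lemma}

\begin{proof}
Put $\theta=\tau(f^s)$. Since $f^s\in\cY$ for every $s$ and $\bZ$ is independent of $s$,
\begin{equation}\label{eq:risk}
\E\{\widehat\tau(\bZ,f^s(\bZ))-\theta\}^2\leqslant R^2 .
\end{equation}
The variable $\theta$ is a bounded function of $2n$ independent coordinates. Write its orthogonal decomposition as $\theta=\sum_A\theta_A$, where $A$ ranges over sets of index pairs $(j,z)$. For a fixed set $O$ of indices, $\E[\theta\mid s_O]=\sum_{A\subseteq O}\theta_A$.

Given $\bZ$ and its own seed, the estimator depends on $s$ only through the coordinates in $O(\bZ)=\{(j,Z_j):j\leqslant n\}$. It cannot predict $\theta$ better than the conditional expectation given these coordinates. Hence (\ref{eq:risk}) implies
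\[
R^2\geqslant\sum_A\P\{A\not\subseteq O(\bZ)\}\,\E\theta_A^2 .
\]
A nonempty $A$ contains some $(j,z)$, and then $\P\{A\not\subseteq O(\bZ)\}\geqslant\P(Z_j\neq z)\geqslant\lp$. Thus $R^2\geqslant\lp\,\Var\,\theta$. The last claim follows from (\ref{eq:risk}), Lemma \ref{lem:sim} and the triangle inequality.
\end{proof}

\textbf{Part (i).} By Theorem \ref{thm:id},
\[
IE_L=\sum_{l=1}^L\Big\{F\Big(\frac{l-1}L,\frac lL\Big)-F\Big(\frac{l-1}L,\frac{l-1}L\Big)\Big\},\qquad DE_L=F(1,1)-IE_L .
\]
Also $\widehat F(1,1)=\widehat\tau(\bD,\bY)$ almost surely, and there is no error at $(0,0)$. Each estimation error is thus a signed sum of at most $2L$ terms bounded by Lemma \ref{lem:conc}.

\textbf{Part (ii).} Fix $a\in[0,1)$ and consider the polynomial $G_a(t)=F(a,a+t)$ for complex $t$. By Theorem \ref{thm:id}, $IE_\infty=\int_0^1G_a'(0)\,da$.

Expand $h_i(\bd)=\sum_A h_{i,A}\prod_{j\in A}(d_j-\pi_j)/\sqrt{v_j}$, so that $\E h_i(\bD)^2=\sum_Ah_{i,A}^2$. The variables
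\[
\{p_j(a,a+t)-\pi_j\}/\sqrt{v_j}=\sqrt{v_j}\,(au_j+tu_j^I)
\]
are independent and centered. Since $\E[u_ju_j^I]=0$, their absolute second moments are $a^2+|t|^2(1-\pi_j)\beta_j$. These are at most one when $|t|\leqslant\varrho=\sqrt{(1-a)/\Gamma}$. On this disc, orthogonality gives $\E|h_i(\bp(a,a+t))|^2\leqslant\E h_i(\bD)^2$, and hence $|G_a(t)|\leqslant H$.

By Cauchy's estimate, the $q$th coefficient of $G_a$ is at most $H\varrho^{-q}$ in absolute value. Our choice of $K$ gives $H4^{-K}\leqslant R$. The part of the integral omitted by the estimator is therefore at most
\[
\int_{1-16^{-K}}^1H\sqrt{\Gamma/(1-a)}\,da=2\sqrt\Gamma\,H4^{-K}\leqslant2\sqrt\Gamma\,R .
\]

Let $\ell=c(1-a)$, so that $\ell/\varrho\leqslant c\sqrt\Gamma\leqslant1/4$. On $[-1,1]$, the function $x\mapsto G_a(\ell x)$ differs from its Taylor polynomial of degree $K$ by at most $H\sum_{q>K}4^{-q}\leqslant R$. Applying (\ref{eq:diff}) to that polynomial and then Lemma \ref{lem:conc}, we get
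\[
\Big\|\frac1\ell\sum_lw_l\widehat F(a,a+\ell x_l)-G_a'(0)\Big\|\leqslant\frac{K(C_0+1)R}{c(1-a)} .
\]
Minkowski's integral inequality now yields
\[
\|\widehat{IE}_\infty-IE_\infty\|\leqslant c^{-1}(C_0+1)(\log16)K^2R+2\sqrt\Gamma\,R .
\]
The error of $\widehat{DE}_\infty$ exceeds this by at most $C_0R$. Since $K\leqslant3\log(2+H/R)$, part (ii) follows.

\textbf{The converse.} For $y\in\cY$, let $f(\bd,\bm,\be)=y(\bd)$. Closure under recoding gives $f\in\cF(\cY)$, and $DE_L=\tau(y)$. Given $(\bD,y(\bD))$, one can simulate $\bM$ from the laws $Q_{jD_j}$. Any estimator of $DE_L$ thus yields a randomized estimator of $\tau(y)$ with the same error. Hence $\cR_L\geqslant\cR_{\rm tot}$. Letting $R\downarrow\cR_{\rm tot}$ in part (i) gives the final display of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:plugin}}

Fix $(a,b)\in\mathcal U$, and let $\widehat\bp$ and $\widehat\bZ$ be the plug-in probabilities and labels. By Lemma \ref{lem:range}, $\widehat\bp\in[0,1]^n$. If $a=1$, then $\widehat\bp=\bp=\bD$, so assume $a<1$. Since $|b-a|\leqslant1-a$, equation (\ref{eq:p2}) gives
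\[
|\widehat p_j-p_j|\leqslant(1-a)\{(1+\Gamma)|\widehat\pi_j-\pi_j|+|\widehat r_j(M_j)-r_j(M_j)|\}.
\]
Let $\mathcal O$ be generated by the data and the nuisance estimates. Given $\mathcal O$, both $\widehat\bZ$ and $\bZ(a,b)$ have independent coordinates. By Lemma \ref{lem:range}, the likelihood ratio $\lambda$ of the first conditional law to the second, evaluated at $\bZ(a,b)$, satisfies
\[
\E[\lambda^2\mid\mathcal O]=\prod_j\Big\{1+\frac{(\widehat p_j-p_j)^2}{p_j(1-p_j)}\Big\}\leqslant e^{2C\Xi}.
\]
A change of measure, the Cauchy--Schwarz inequality and Lemma \ref{lem:conc} give
\[
\E\big[|\widehat\tau(\widehat\bZ,\bY)-F(a,b)|\1\{\Xi\leqslant x\}\big]
=\E\big[\lambda\,|\widehat\tau(\bZ(a,b),\bY)-F(a,b)|\1\{\Xi\leqslant x\}\big]\leqslant e^{Cx}C_0R .
\]
Beyond Lemma \ref{lem:conc}, the proofs of Theorem \ref{thm:main}(i) and (ii) use only deterministic bounds and triangle inequalities. Repeating them with the seminorm $\E[|\cdot|\1\{\Xi\leqslant x\}]$ proves the stated bound. Finally, the probability that an error exceeds $tB$ is at most $\P(\Xi>x)+e^{Cx}/t$. \qed

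\subsection{Proof of Theorem \ref{thm:onestep}}

We use Le Cam's two-point bound. If two data laws are within total variation $\delta$ and their parameters differ by $\theta$, then every estimator has root mean squared error at least $|\theta|\sqrt{1-\delta}/2$ under one of them.

We compare $f=0$ with the model in which each center's outcome is the indicator of an event $E$ for its leaves. The total variation distance is at most $N\P(E)$, where $\P(E)$ is computed under the observed law. Write $\sigma_j=2d_j-1$ and $\xi_j=2m_j-1$, and let sums run over the leaves of one star. Under the observed law, the pairs $(\sigma_j,\xi_j)$ are independent pairs of fair signs with correlation $\rho$.

(i) Take $E=\{\sum\sigma_j\xi_j\leqslant\rho k/2,\ \sum\xi_j>0\}$. Hoeffding's inequality gives $\P(E)\leqslant e^{-\rho^2k/8}=o(1/N)$.

If the mediators are generated by an independent fair assignment, the products $\sigma_j\xi_j$ are independent fair signs. Conditioning on the majorities of the two assignments inflates probabilities by at most four. In both terms of $SNIE$, the first condition of $E$ therefore fails with probability at most $4e^{-\rho^2k/8}$. Hence
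\[
SNIE=\P\Big(\sum\xi_j>0\ \Big|\ T_i=1\Big)-\P\Big(\sum\xi_j>0\ \Big|\ T_i=0\Big)+o(1).
\]
By the bivariate central limit theorem this has a positive limit, because $\rho>0$.

(ii) Fix $\delta\in(0,\rho^2)$ and let $x^2=2(1-\rho^2+\delta)\log N$, so that $x\to\infty$ and $x=o(\sqrt k)$. Take
\[
E=\Big\{\sum\sigma_j\geqslant x\sqrt k,\ \sum\xi_j<0\Big\}.
\]
On $E$ we have $\sum(\sigma_j-\rho\xi_j)\geqslant x\sqrt k$. Under the observed law the summands are centered, bounded by two, and have variance $1-\rho^2$. Bernstein's tail inequality gives
\[
\P(E)\leqslant\exp\Big\{-\frac{x^2}{2(1-\rho^2+o(1))}\Big\}=o(1/N).
\]
The first term of (\ref{eq:onestep}) is at most $2\P(E)$.

For the second term, condition on $(\bD^1,\bD^0)$. Among the leaves, $\bD^0$ has more zeros than ones. Pair each one with a zero; each pair contributes a symmetric variable to $\sum\xi_j$. Each remaining $\xi_j$ is stochastically smaller than a fair sign. Thus $\sum\xi_j$ is stochastically smaller than a symmetric odd integer, and it is negative with conditional probability at least $1/2$. Whatever the coupling, the second term is therefore at least
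\[
\tfrac12\P\Big(\sum\sigma_j\geqslant x\sqrt k\ \Big|\ T_i=1\Big)=\P\Big(\sum\sigma_j\geqslant x\sqrt k\Big)=e^{-x^2(1+o(1))/2}.
\]
The last equality is the moderate deviation estimate for fair signs, valid for $x\to\infty$ with $x=o(\sqrt k)$.

Since $1-\rho^2+\delta<1$, the effect (\ref{eq:onestep}) has absolute value at least $N^{-(1-\rho^2+\delta)-o(1)}$, while the total variation distance tends to zero. As $\delta$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm:design}}

\textbf{Lower bound.} Let $\delta=\frac12\min\{1,\sqrt{k/N}\}$, and let $\bar\sigma$ and $\bar\xi$ be averages over the leaves of a star. Using its own error, give each center an outcome in $\{-1,1\}$ whose conditional mean is $\delta\rho\bar\sigma$ in the first model and $\delta\bar\xi$ in the second. Both models have total effect $2\delta\rho$. In the first $IE=0$, and in the second $IE=2\delta\rho$.

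The Kullback--Leibler divergence between signs with means $x$ and $y$, where $|y|\leqslant1/2$, is at most $(x-y)^2/(1-y^2)\leqslant\frac43(x-y)^2$. Under any design, $\E[(\bar\xi-\rho\bar\sigma)^2\mid\bD]=(1-\rho^2)/k$. The divergence between the two data laws is thus at most $\frac43N\delta^2/k\leqslant1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. The two-point bound gives an error of at least $\delta\rho/\sqrt2\geqslant(\rho/3)\min\{1,\sqrt{k/N}\}$.

\textbf{Upper bound.} Here $h_i(\bd)=2^k\{\prod d_j-\prod(1-d_j)\}$. Let $\P_t$ and $\E_t$ refer to treating the leaves independently with probability $t$. On the diagonal, $\prod_{l\neq j}p_l$ is the $\P_{(1+a)/2}$-probability of the realized treatments of the other leaves, and $\prod_{l\neq j}(1-p_l)$ is their $\P_{(1-a)/2}$-probability. Hence (\ref{eq:weights}) gives $\phi_{ij}(\bd_{-j})=2^{k-1}\int_0^1\P_t(\bd_{-j})\,dt$, and
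\[
IE_\infty=\ave_i\int_0^1\sum_j\E_t[NIE_{ij}]\,dt .
\]

For each star, independently draw $t$ with density $1/(2\sqrt t)$ on $(0,1)$, and treat its leaves according to $\P_t$. Average the quantity $2t^{-1/2}Y_i\sum_jD_j\{1-r_j(M_j)\}$ over the stars. By (\ref{eq:unit}) with $\pi_j=t$, this estimator is unbiased. Given $t$, the variables $D_j\{1-r_j(M_j)\}$ are independent and centered, with variance $t\beta$, where $\beta=4\rho^2/(1-\rho^2)$. Each term therefore has second moment at most $4k\beta$, and the mean squared error is at most $4k\beta/N$. \qed

\subsection{Proof of Theorem \ref{thm:contagion}}

(i) Given $\bD_{-j}$, a change of measure shows that $D_jY_i/\pi_j$, $D_jr_j'Y_i/\pi_j$ and $(1-D_j)Y_i/(1-\pi_j)$ have the same conditional means as $Y_i^j(1,1)$, $Y_i^j(1,0)$ and $Y_i^j(0,0)$. Since $\phi_{ij}$ depends only on $\bD_{-j}$ and $\sum_j\phi_{ij}u_j=h_i$, both identities follow. On $\{D_j=1\}$ we have $\E[r_j'\mid\bD]=1$. Hence, by (\ref{eq:energy}),
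\[
\E W_i'^2\leqslant\Lambda\,\E\sum_j\frac{\phi_{ij}^2D_j}{\pi_j^2}=\Lambda\sum_j\frac{\E\phi_{ij}^2}{\pi_j}\leqslant\Lambda\,\E h_i^2 .
\]

(ii) Fix $\bd$ with $d_j=1$. For every bounded $\psi$, $\E[\psi(\bM')r_j(M_j)\mid\bD=\bd]=\int\psi\,dQ_{\bd^{j,0}}$. Thus $r_j'=\E[r_j(M_j)\mid\bD,\bM']$ on $\{D_j=1\}$. Conditional expectation does not increase the variance of any linear combination, and the $r_j(M_j)$ are independent given $\bD$. Hence $\Lambda\leqslant\max_j\beta_j$.

Replacing $M_j$ by $M_j(d^*)$ replaces $\bM'$ by $\bM'(\bD^{j,d^*})$, so the unit-level natural effects for $\bM$ and for $\bM'$ coincide. If $\bM$ is recorded, Theorem \ref{thm:main} applies directly to the composite outcome function. Otherwise, draw $\widetilde\bM$ from the law of $\bM$ given $(\bD,\bM')$. Since $\bY$ and $\bM$ are independent given $(\bD,\bM')$, the triple $(\bD,\widetilde\bM,\bY)$ has the law of $(\bD,\bM,\bY)$, and the estimators can be run on it. \qed

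\end{appendices}

\end{document}
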